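# Exact 0-1 Loss Minimisation in Time $n^{d/2+\varepsilon}$ for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A halfspace in $\mathbb R^d$ which misclassifies the fewest of $n$ labelled points can be found in $O(n^d)$ time, and this exponent is conditionally optimal in the worst case. We give a deterministic algorithm, `halfmin`, which always returns such a halfspace. On independent samples from any distribution its expected run time is $O(n^{d/2+\varepsilon})$, for all fixed $d\ge2$ and $\varepsilon>0$. In the plane this is almost linear, and in higher dimensions the exponent $d/2$ is optimal under the affine degeneracy conjecture. A randomised variant has the same run time on arbitrary points whose labels carry independent noise.

## 1 Introduction

The most direct measure of the fit of a linear classifier is its number of mistakes. Given examples $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$, the *loss* of $\theta\in\mathbb R^{d+1}$ is
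$$L(\theta)=\#\{k : y_k\langle\theta,(x_k,1)\rangle\le0\}.$$
Counting boundary points as mistakes does not affect the minimum, as the offset can be shifted slightly. In learning theory, minimising $L$ is empirical risk minimisation over halfspaces. In econometrics it is maximum score estimation (Manski, 1975), and in computational geometry it is the maximum halfspace discrepancy problem. We take $d\ge2$ to be fixed and measure time on a real RAM.

### 1.1 Exact algorithms and our contribution

Enumerating the cells of an arrangement of $n$ hyperplanes minimises $L$ in $O(n^d)$ time (Edelsbrunner et al., 1986). Munteanu et al. (2026) show that the exponent cannot be lowered unless the affine degeneracy conjecture fails. Their hard inputs consist of carefully paired points of opposite labels. The input of a learner is an independent sample, and for such inputs the question remained open. We know of no earlier bound with exponent below $d$ which holds for all distributions.

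We show that the right exponent is $d/2$. Our algorithm is correct on every input, and its expected run time is $O(n^{d/2+\varepsilon})$ uniformly over all distributions. Conversely, a smaller exponent for $d\ge3$ would refute the same conjecture, taken for randomised algorithms. The main step is a distribution-free bound on the number of regions of parameter space which contain a nearly optimal classifier.

### 1.2 Noisy labels and our contribution

The points themselves need not be random. We obtain the same run time when an adversary chooses points and labels, and each label is then flipped independently with a constant probability. With flip probability $1/2$, this is the optimisation problem which defines the empirical Rademacher complexity of halfspaces on a given point set.

## 2 Previous works

### 2.1 A related problem: approximate minimisation

Matheny and Phillips (2021) give a randomised algorithm which finds a halfspace with loss within $\alpha n$ of the minimum in time $O(n+\alpha^{-d}\log^4(1/\alpha))$. At the statistical accuracy $\alpha=n^{-1/2}$ this is $\tilde O(n^{d/2})$, where $\tilde O$ hides powers of $\log n$. An exact answer requires $\alpha<1/n$, which brings back the exponent $d$. Our result says that on random samples, removing the last $\sqrt n$ excess mistakes costs only a factor $n^\varepsilon$. We use a deterministic version of their recursion as a subroutine.

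### 2.2 Exact algorithms

The problem is NP-hard when $d$ is part of the input (Johnson and Preparata, 1978). In fixed dimension there are faster algorithms when the minimum loss $k$ is small, such as the $O((n+k^2)\log n)$ planar algorithm of Chan (2005). With noisy data, however, $k$ is proportional to $n$. Nguyen and Sanner (2013) study branch and bound experimentally, and He and Little (2023) give an enumeration algorithm with run time $O(n^{d+1})$.

### 2.3 Counting nearly optimal solutions

It is standard to bound the cost of an elimination scheme by counting nearly optimal candidates, as in Munos (2011) and Newling and Fleuret (2017). There the count follows from an assumption on the growth of the objective. Kim and Pollard (1990) describe the loss near its minimum under smoothness assumptions. Without these, Caponnetto and Rakhlin (2006) show that classifiers within $o(\sqrt n)$ mistakes of the minimum form a set of vanishing diameter. We need a quantitative statement at all scales below $\sqrt n$.

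Our proof changes the data in favour of a near winner, an idea familiar from the isolation lemma (Mulmuley et al., 1987) and from Beier and Vöcking (2006). The hierarchy of triangulated arrangements and the counting of shallow cells are due to Clarkson (1988) and Clarkson and Shor (1989).

## 3 Our new algorithm: `halfmin`

The loss is invariant under positive scaling and its sublevel sets are open. It is therefore enough to minimise it on the interior of each of the $2^{d+1}$ facets of $\{\|\theta\|_1=1\}$. On a facet, which is a $d$-dimensional simplex, each example is an affine function of $\theta$. We thus consider affine functions $z_1,\dots,z_n$ on $\mathbb R^d$, a fixed open simplex $\Gamma_0$, and
$$L(\theta)=\#\{k:z_k(\theta)\le0\},\qquad L(\Delta)=\min_{\theta\in\Delta}L(\theta),\qquad L^*=L(\Gamma_0).$$
All simplices below are open and $d$-dimensional. A function *crosses* $\Delta$ if it takes both positive and negative values there. Otherwise it is *correct* (positive) on all of $\Delta$, or *wrong* (non-positive) on all of $\Delta$.

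Let $J$ be a large constant, and put
$$r=\lceil n^{1/(J+1)}\rceil,\qquad R_j=n/r^j\quad(0\le j\le J).$$
We assume $n$ is large enough that $2\le R_J\le r$, solving smaller instances exhaustively.

The first $r^J$ functions are called *guides*. They define a tree of simplices with root $\Gamma_0$ and depth $J$. The *pivots* of a node $\Gamma$ at depth $j<J$ are those of the first $r^{j+1}$ guides which cross it. Their zero sets cut $\Gamma$ into convex cells. The children of $\Gamma$ are the simplices of the bottom-vertex triangulations of these cells, in which a polytope is triangulated by joining its lexicographically first vertex to the recursively triangulated facets not containing it.

The algorithm builds only part of this tree. It discards nodes using the following subroutine, proved in SM-D.

**Lemma 3.1.** *Fix $\delta>0$. Given a simplex, $s$ affine functions and $\tau\ge1$, their minimum loss on the simplex can be computed to within $\pm\tau$, deterministically, in time $O(s^\delta(s+(s/\tau)^d))$.*

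**Algorithm 1** (`halfmin`)

1. Set $\mathcal A_0=\{\Gamma_0\}$. Every node which is built stores the list of functions crossing it and the number wrong on it, both obtained from its parent.
2. For $j=1,\dots,J$:
   - Build the set $\mathcal B_j$ of children of nodes in $\mathcal A_{j-1}$.
   - For each $\Delta\in\mathcal B_j$, apply Lemma 3.1 to its list to obtain $\hat L(\Delta)$ with $|\hat L(\Delta)-L(\Delta)|\le\sqrt{R_j}$.
   - Set $\mathcal A_j=\{\Delta\in\mathcal B_j:\hat L(\Delta)\le\min_{\mathcal B_j}\hat L+2\sqrt{R_j}\}$.
3. Minimise $L$ exhaustively in each node of $\mathcal A_J$, using its list, and return the best point found.

Call a node $\Delta$ at depth $j$ *promising* if $L(\Delta)\le L^*+4\sqrt{R_j}$.

**Theorem 3.2.** *On every input, `halfmin` returns a point of loss $L^*$, and all nodes of $\mathcal A_0,\dots,\mathcal A_J$ are promising.*

*Proof.* We show by induction that $\mathcal A_j$ contains a node of loss $L^*$. The minimisers in such a node of $\mathcal A_{j-1}$ form a non-empty open set, which must meet a child. This child has estimate at most $L^*+\sqrt{R_j}$, while every estimate is at least $L^*-\sqrt{R_j}$, so it is kept. Any node which is kept has estimate at most $L^*+3\sqrt{R_j}$, and is therefore promising. ∎

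Our main result is the following.

**Theorem 3.3.** *For every $d\ge2$ and $\varepsilon>0$ there are constants $J$, $\delta$ and $C$ such that, if $z_1,\dots,z_n$ are drawn independently from any distribution $P$, the expected run time of `halfmin` is at most $Cn^{d/2+\varepsilon}$.*

### 3.1 On the assumptions in Theorem 3.3

We assume no density, margin, noise condition or general position, and $C$ does not depend on $P$. In particular, the theorem applies to a bootstrap resample of any dataset. Taking $z_k(\theta)=\langle\theta,x_k-a\rangle$, it also gives the exact Tukey depth of a fixed point $a$ in a sample from any distribution on $\mathbb R^{d+1}$, in expected time $O(n^{d/2+\varepsilon})$.

### 3.2 Sketch of proof of Theorem 3.3

A node at depth $i$ is crossed by about $R_i$ functions, so its estimate costs about $R_i^{d/2}$. There may be about $r^{id}$ such nodes, and we must show that only about $r^{id/2}$ are promising.

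Fix a promising node $\Delta$. For each of its ancestors but the nearest three, append to the sample somewhat more than $\sqrt{R_i}$ random functions which cross the ancestor and are correct on $\Delta$. This penalises all distant competitors of $\Delta$. Afterwards $\Delta$ lies close to the minimisers in each of these ancestors, and we call it *central*.

The appended functions are fewer than the standard deviation of the number of such functions already present. An exchangeability argument then shows that $\Delta$ is, up to a constant, at least as likely to be central in an ordinary sample as it is to be promising. Finally, no sample has many central nodes, because only about $r^{\lfloor d/2\rfloor}$ children of a node are close to any one point. The full proof is in SM-B.

## 4 Our algorithm with noisy labels

When the points are fixed, their order may be adversarial. We then draw the guides from the examples uniformly with replacement. Theorem 3.2 is unaffected.

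**Theorem 4.1.** *Fix $d\ge2$, $\varepsilon>0$ and $\eta\in(0,1/2]$. Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary, and let the labels be independent with $\eta\le\Pr(y_k=1)\le1-\eta$. Then `halfmin` with random guides has expected run time $O(n^{d/2+\varepsilon})$.*

The proof, in SM-C, overwrites labels where the previous one appends examples.

## 5 On the difficulty of the problem

**Theorem 5.1.** *Let $a\ge1$. Suppose that an algorithm minimises $L$ with probability at least $0.9$ in expected time $O(n^a)$, uniformly over all distributions of examples. Then every instance with $M$ examples can be solved with probability at least $2/3$ in time $\tilde O(M^{2a})$.*

*Proof.* Draw $n=\Theta(M^2\log M)$ examples uniformly with replacement from the instance. By the Vapnik–Chervonenkis inequality, with probability at least $0.9$ every classifier has error rates on the sample and on the instance which differ by less than $1/(2M)$. Error rates on the instance are multiples of $1/M$, so a minimiser for the sample is then a minimiser for the instance. Run the algorithm for at most ten times its expected time bound. The total failure probability is at most $0.3$. ∎

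The affine degeneracy conjecture states that deciding whether $d+1$ of $M$ integer points in $\mathbb R^d$ lie on a hyperplane is impossible in time $O(M^{d-c})$ for any $c>0$. Munteanu et al. (2026) reduce this problem to minimising $L$ on $2M$ examples. Hence, if the conjecture holds for randomised algorithms, no exponent below $d/2$ is possible for $d\ge3$.

For $d=2$, an algorithm which is always correct needs $\Omega(n)$ time even when all points coincide, since it must determine the majority label.

## 6 Conclusion and future work

Independent sampling halves the exponent of exact 0-1 loss minimisation over halfspaces, whatever the distribution, and conditionally no further reduction is possible. The constants in our analysis are large, and we have not evaluated the algorithm experimentally. It would be interesting to replace $n^\varepsilon$ by a power of $\log n$, and to treat intersections of halfspaces.

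## SM-A Notation and results used

For a point $\theta$ and a simplex $\Delta$, let $W(\theta)=\{z:z(\theta)\le0\}$, let $X(\Delta)$ be the set of affine functions crossing $\Delta$, and let $C(\Delta)$ be the set of those correct on $\Delta$.

Let $\mathcal F$ consist of the Boolean combinations of at most $4(d+1)$ sets of the form $\{z:z(\theta)\le0\}$ or $\{z:z(\theta)<0\}$. Its VC dimension depends only on $d$. It contains every set we count below, since membership of $X(\Delta)$ and $C(\Delta)$ is decided by the signs at the vertices of $\Delta$.

**(F1) Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005). For every constant $c$ there is $\Lambda=\Theta(\log n)$ with the following property. Draw $q\le n$ functions independently from any distribution $Q$. With probability at least $1-n^{-c}$, the number $N(A)$ falling in $A$ satisfies
$$|N(A)-qQ(A)|\le\sqrt{\Lambda qQ(A)}+\Lambda\qquad\text{for all }A\in\mathcal F.\tag{1}$$
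We call such a sample *regular* for $Q$. It satisfies in particular
$$\tfrac12qQ(A)-2\Lambda\le N(A)\le\tfrac32qQ(A)+2\Lambda.\tag{2}$$

**(F2) Upper bound theorem** (McMullen, 1970). A $d$-dimensional polytope with $h$ facets has $O(h^{\lfloor d/2\rfloor})$ vertices.

**(F3) Cuttings** (Matoušek, 1991; Chazelle, 1993). There is $C_0=C_0(d)$ such that, given a constant $\kappa\ge2$ and $q$ weighted hyperplanes, a simplex can be subdivided deterministically in $O(q)$ time into at most $C_0\kappa^d$ simplices, each crossed by at most a fraction $1/\kappa$ of the weight.

**(F4) Simplicial partitions** (Matoušek, 1992). Given $u$ distinct points in $\mathbb R^d$ and an integer $2\le k<u$, one can deterministically in time $O(u^{1+\delta})$ partition them into classes with sizes in $[k,2k)$ as follows. For every hyperplane, all but $O((u/k)^{1-1/d})$ classes lie inside it or strictly on one side of it.

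## SM-B Proof of Theorem 3.3

On every input, the size of the tree and the run time are at most $n^c$ for some $c=c(d,J)$. Take $\Lambda$ from (F1) for this $c$. Throughout, $n$ exceeds a constant independent of $P$, so we may assume that $\Lambda\ge\max(8,J)$ and that $r$ exceeds any required power of $\Lambda$.

Write $\mu=nP$, and measure distance in parameter space by
$$\rho(\theta,\theta')=\mu\big(W(\theta)\,\triangle\,W(\theta')\big).$$
The guides are *good* if their prefixes of lengths $r,r^2,\dots,r^J$ are regular for $P$. The other $n_1=n-r^J\ge n/2$ functions are *fresh*. Let $G$ be the event that the fresh functions are regular and the whole sample is regular.

**Proposition B.1** (Few promising nodes). *Condition on good guides, and let $Z_i$ be the number of promising nodes at depth $i$. Then $\mathbb E[Z_i\mathbf 1_G]=\tilde O(r^{i\lfloor d/2\rfloor+3d})$.*

*Proof of Theorem 3.3.* The guides are good and $G$ holds except with probability $(J+2)n^{-c}$. The exceptional event contributes $O(1)$ to the expected run time, so we work outside it.

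By Lemma B.4 below and (2), a node at depth $j$ has a list of length at most $8\Lambda R_j$. It has at most $8\Lambda r$ pivots and $\tilde O(r^d)$ children, which can be constructed in time $(\Lambda r)^{O(1)}$. Exhaustive search in a leaf also takes time $(\Lambda r)^{O(1)}$, as $R_J\le r$. These exponents depend only on $d$.

For a node at depth $j$, scanning the list of its parent takes time $\tilde O(rR_j)$. Lemma 3.1 takes time $\tilde O(n^\delta R_j^{d/2})$, since $d\ge2$. By Theorem 3.2 we have $|\mathcal A_j|\le Z_j$. Proposition B.1 therefore bounds the expected run time by
$$\sum_{j=1}^J\tilde O\big(n^\delta\,r^{c_d}\,r^{j\lfloor d/2\rfloor}R_j^{d/2}\big)=\tilde O\big(n^{d/2+\delta}\,r^{c_d}\big),$$
where $c_d$ depends only on $d$. Choose $\delta$ and $J$ with $\delta+c_d/(J+1)<\varepsilon$. ∎

For the rest of this section we condition on good guides, which fixes the tree.

Let $\Delta$ be a node at depth $i$, with ancestor $\Gamma_j$ at depth $j$. Let $S'$ be any finite list of affine functions, with loss $L'$. We say that $\Delta$ is *central for $S'$* if the following holds for every $0\le j\le i-4$: for Lebesgue almost every minimiser $o$ of $L'$ in $\Gamma_j$, some $\theta\in\Delta$ has $\rho(\theta,o)\le9R_{j+1}$.

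For the given depth $i$, put
$$t=4\sqrt{R_i},\qquad m=\lceil48\Lambda^2r\sqrt{R_i}\,\rceil\ \ge\ 4\Lambda r(2t+4\Lambda).\tag{3}$$
For $j\le i-4$ we have $R_{j+1}\ge r^3R_i$, and so
$$R_{j+1}\ge\Lambda^2m^2,\qquad R_{j+1}\ge4\Lambda R_i,\qquad R_{j+1}\ge8\Lambda+2t.\tag{4}$$
Let $S_l$ denote the sample extended by $lm$ further independent draws from $P$.

*Proof of Proposition B.1.* Summing Lemma B.2 over the nodes at depth $i$ gives
$$\mathbb E[Z_i\mathbf 1_G]\le2e^J\sum_{l=0}^J\mathbb E\,\#\{\Delta\text{ at depth }i:\Delta\text{ is central for }S_l\}.$$
Lemma B.3 bounds every term. ∎

**Lemma B.2** (From promising to central). *For every node $\Delta$ at depth $i$ there is $0\le l\le J$ such that*
$$\Pr(\Delta\text{ is promising},\ G)\le2e^J\Pr(\Delta\text{ is central for }S_l).$$

*Proof.* Define
$$A_j=X(\Gamma_j)\cap C(\Delta),\qquad I=\{j\le i-4:\mu(A_j)\ge R_{j+1}\},\qquad l=|I|.$$
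These do not depend on the fresh functions. Divide the $lm$ appended functions into blocks of size $m$, one for each $j\in I$. Consider two events:

- $B$: for each $j\in I$, block $j$ lies in $A_j$.
- $H$: $\Delta$ is central for $S_l$ and, for each $j\in I$, at most $(1+1/m)n_1P(A_j)$ of the fresh and appended functions lie in $A_j$.

We bound $\Pr(B\cap H)$ from both sides.

*Upper bound.* The event $H$ is invariant under permutations of the $n_1+lm$ fresh and appended functions. Fix their values so that $H$ holds, order them uniformly at random, and reveal the appended positions one at a time. At least $n_1$ functions always remain, so a position in block $j$ receives an element of $A_j$ with conditional probability at most $(1+1/m)P(A_j)$. Since $\Pr(B)=\prod_{j\in I}P(A_j)^m$,
$$\Pr(B\cap H)\le(1+1/m)^{lm}\Pr(B)\Pr(H)\le e^J\Pr(B)\Pr(H).\tag{5}$$

*Lower bound.* Given $B$, block $j$ is an independent sample from $P(\cdot\mid A_j)$, independent of the original sample. With probability at least $1/2$, all blocks are regular for these distributions. Suppose that they are, that $G$ holds, and that $\Delta$ is promising. We show that $H$ holds.

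For the counts, let $j\in I$ and $a=n_1P(A_j)$. By (4), $a\ge R_{j+1}/2\ge4\Lambda m^2$. By (1), the number of fresh and appended functions in $A_j$ is at most
$$a+\sqrt{\Lambda a}+(\Lambda+Jm)\le a+\frac a{2m}+\frac a{2m},$$
as required.

For centrality, let $L'$ be the loss of $S_l$ and fix $j\le i-4$. Let $o$ minimise $L'$ in $\Gamma_j$, and let $\theta$ minimise $L$ in $\Delta$. All appended functions are correct on $\Delta$, so
$$L'(o)\le L'(\theta)=L(\theta)\le L^*+t\le L(o)+t.\tag{6}$$
Thus at most $t$ appended functions lie in $W(o)$. If $j\in I$, applying (2) to block $j$ gives $P(W(o)\mid A_j)\le(2t+4\Lambda)/m$. By Lemma B.4, $\mu(A_j)\le4\Lambda R_j$, and so (3) gives
$$\mu(A_j\cap W(o))\le R_{j+1}.$$
If $j\notin I$, this inequality holds by the definition of $I$.

A function in $W(o)\setminus W(\theta)$ crosses $\Gamma_j$, and it either crosses $\Delta$ or is correct on $\Delta$. Hence, by Lemma B.4 and (4),
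$$\mu(W(o)\setminus W(\theta))\le R_{j+1}+4\Lambda R_i\le2R_{j+1}.$$
Let $N$ count functions of the original sample. By (6) and (2),
$$N(W(\theta)\setminus W(o))\le N(W(o)\setminus W(\theta))+t\le3R_{j+1}+2\Lambda+t.$$
Using (2) again, and then (4),
$$\mu(W(\theta)\setminus W(o))\le6R_{j+1}+8\Lambda+2t\le7R_{j+1}.$$
Therefore $\rho(\theta,o)\le9R_{j+1}$, and $\Delta$ is central.

We have shown that $\Pr(B\cap H)\ge\frac12\Pr(B)\Pr(\Delta\text{ is promising},\,G)$. As $\Pr(B)>0$, comparison with (5) proves the lemma. ∎

**Lemma B.3** (Few central nodes). *For every list $S'$, there are $\tilde O(r^{i\lfloor d/2\rfloor+3d})$ central nodes at depth $i$.*

*Proof.* Let $\Gamma$ be a node at depth $j\le i-4$. The minimisers of $L'$ in $\Gamma$ form a non-empty open set. Choose one, $o$, which avoids the zero sets of the pivots and the finitely many null sets allowed in the definition of centrality. Every child of $\Gamma$ with a central descendant at depth $i$ then contains a point within distance $9R_{j+1}$ of $o$. By Lemma B.4 there are $\tilde O(r^{\lfloor d/2\rfloor})$ such children.

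At each of the at most three remaining depths, a node has $\tilde O(r^d)$ children. Multiplying these at most $J$ factors gives the bound. ∎

**Lemma B.4** (Properties of the tree). *A node $\Gamma$ at depth $j$ has $\mu(X(\Gamma))\le4\Lambda R_j$. If $j<J$, it has at most $8\Lambda r$ pivots and $\tilde O(r^d)$ children. Moreover, if no pivot vanishes at $o\in\Gamma$, only $\tilde O(r^{\lfloor d/2\rfloor})$ children contain a point $\theta$ with $\rho(\theta,o)\le9R_{j+1}$.*

*Proof.* The first claim is trivial for $j=0$. For $j\ge1$, none of the first $r^j$ guides crosses $\Gamma$, so (2) gives $r^jP(X(\Gamma))\le4\Lambda$.

Now apply (2) to the first $r^{j+1}$ guides. At most $6\Lambda r+2\Lambda$ of them cross $\Gamma$. If $\rho(\theta,o)\le9R_{j+1}$, at most $14+2\Lambda$ of them separate $\theta$ from $o$. Lemma B.5 gives both bounds on children. ∎

**Lemma B.5** (Shallow cells, after Clarkson and Shor). *Cut a simplex $\Gamma$ by at most $h$ hyperplanes, where $h\ge1$, and let $o\in\Gamma$ lie on none of them. The bottom-vertex triangulations of the cells have $O(h^d)$ simplices in total. The cells separated from $o$ by at most $k$ hyperplanes contribute $O(h^{\lfloor d/2\rfloor}(k+1)^d)$ of them.*

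*Proof.* A bottom-vertex triangulation has no more simplices than the polytope has flags, that is, maximal chains of faces.

Translate the hyperplanes by small generic amounts, so that every vertex lies on exactly $d$ hyperplanes or facets of $\Gamma$. Each old cell persists and is separated from $o$ by the same hyperplanes. Its new normal fan refines the old one, so its number of flags does not decrease. There are now $O(h^d)$ vertices, each in at most $2^dd!$ flags of cells. This proves the first claim.

For the second, keep each hyperplane independently with probability $p=1/(k+2)$. A vertex strictly separated from $o$ by at most $k$ hyperplanes becomes a vertex of the cell containing $o$ with probability at least $p^d(1-p)^k\ge p^d/e$. By (F2), that cell always has $O(h^{\lfloor d/2\rfloor})$ vertices. There are therefore $O(h^{\lfloor d/2\rfloor}p^{-d})$ such vertices, and they include all vertices of the cells in question. ∎

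## SM-C Proof of Theorem 4.1

Let $P$ be uniform on the $n$ functions $\theta\mapsto\langle\theta,(x_k,1)\rangle$, restricted to the facet under consideration. Zero sets and crossings do not depend on labels. The tree is therefore that of independent guides from $P$, and is independent of the labels.

Condition on good guides, so that Lemmas B.3 and B.4 apply. The list of a node $\Delta$ has length exactly $\mu(X(\Delta))$. For points $\theta,o$ off the $n$ zero sets, $\rho(\theta,o)$ is the number of examples separating them. As the tree has at most $n^c$ nodes, the run time analysis of SM-B applies once we prove, for each $\Delta$ at depth $i$, that
$$\Pr(\Delta\text{ is promising})\le2e^J\Pr(\Delta\text{ is central for the data})+Jn^{-c}.\tag{7}$$

Take $t$ and $m$ from (3). Let $D_j$ be the set of indices of examples crossing $\Gamma_j$ but not $\Delta$, and let $I=\{j\le i-4:|D_j|\ge R_{j+1}\}$. For each $j\in I$, draw a block of $m$ indices uniformly from $D_j$ with replacement. One at a time, overwrite their labels with the labels correct on $\Delta$. Let $L'$ be the resulting loss.

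*A promising node becomes central.* Fix original labels for which $\Delta$ is promising. By (4) and (F1), with probability at least $1/2$ each block has distinct indices and is regular for the uniform distribution on the original examples in $D_j$. Assume this, and fix $j\le i-4$.

Let $\theta$ minimise $L$ in $\Delta$ and let $o$ minimise $L'$ in $\Gamma_j$, both off the zero sets. If $v$ of the changed examples separate $\theta$ from $o$, then
$$0\ge L'(o)-L'(\theta)=L(o)-L(\theta)+2v\ge2v-t.$$
Hence $v\le t$ and $L(o)\le L(\theta)$. The latter means that at least half of the separating examples originally lie in $U=W(\theta)\setminus W(o)$.

Every drawn example in $U$ is changed, so a block contains at most $t$ of them. As in Lemma B.2, (2) and (3) show that $D_j$ contains at most $R_{j+1}$ examples in $U$, and this also holds when $j\notin I$. The other examples in $U$ cross $\Delta$, so there are at most $R_{j+1}$ of them. Thus $\rho(\theta,o)\le4R_{j+1}$, and $\Delta$ is central for the new labels.

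*The law of the labels changes little.* Let $\pi$ be their original law, and let $p_k\ge\eta$ be the probability that $y_k$ is correct on $\Delta$. For $j\in I$, put
$$\varphi_j(y)=\frac1{|D_j|}\sum_{k\in D_j}\frac{\mathbf 1[y_k\text{ is correct on }\Delta]}{p_k}.$$
This has mean $1$ under $\pi$. By Hoeffding's inequality and (4), it exceeds $1+1/(2m)$ with probability at most $e^{-\eta^2\Lambda^2/2}\le n^{-c}$, for large $n$.

Remove these label vectors from $\pi$, losing mass at most $Jn^{-c}$, and apply the overwriting to the remaining measure. All steps together raise $\varphi_j$ by at most $Jm/(\eta|D_j|)\le1/(2m)$. So $\varphi_j\le1+1/m$ on the support of the measure at every step.

Suppose that the current measure is at most $K\pi$, and write $y^k$ for $y$ with label $k$ flipped. After one step from block $j$, the mass of $y$ is at most
$$\frac K{|D_j|}\sum_{k\in D_j:\ y_k\text{ correct}}\big(\pi(y)+\pi(y^k)\big)=K\pi(y)\varphi_j(y).$$
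The final measure is thus at most $(1+1/m)^{Jm}\pi\le e^J\pi$. By the first part, it gives mass at least $\frac12(\Pr(\Delta\text{ is promising})-Jn^{-c})$ to the labels for which $\Delta$ is central. This proves (7). ∎

## SM-D Proof of Lemma 3.1

We follow Matheny and Phillips (2021) in alternating cuttings with reductions of the list, using (F4) in place of random subsampling. Lists carry positive integer weights of total at most $s$, and $\tilde O$ here hides powers of $\log s$.

*Compression.* Take $\sigma>0$ and a list of $q$ non-zero functions of total weight $R$. We construct, in time $\tilde O(qs^\delta)$, a list of length $\tilde O(1+(R/\sigma)^d)$ and the same total weight, whose loss differs by at most $\sigma$ everywhere.

Scale each function by a positive number so that its first non-zero coefficient is $\pm1$. Merge equal functions, then split each weight into distinct powers of two. Group the entries by this power and by the position and sign of that coefficient. There are $\gamma=O(\log s)$ groups. The other $d$ coefficients identify each group with a set of distinct, equally weighted points of $\mathbb R^d$, on which $W(\theta)$ is a halfspace or is trivial.

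Let $b=1+\lceil(C_1\gamma R/\sigma)^d\rceil$. To each group with $u>2b$ points apply (F4) with $k=\lfloor u/b\rfloor$. This yields at most $2b$ classes, each of weight at most $2R/b$. Replace each class by one member carrying its total weight. At any $\theta$, only $O(b^{1-1/d})$ classes contribute an error. The error of the group is therefore $O(Rb^{-1/d})$, which is at most $\sigma/\gamma$ if the constant $C_1$ is large enough.

*Recursion.* Put $\ell=\lceil\log_2(2s)\rceil$ and $\sigma=\tau/(2\ell)$, and choose a constant $\kappa\ge2$ with $C_0\le\kappa^\delta$. A call receives a simplex, a weighted list and an offset, initially zero. It proceeds as follows.

1. Delete the functions which do not cross the simplex, adding the weight of the wrong ones to the offset.
2. If the remaining weight is at most $\tau/2$, return the offset.
3. Otherwise compress the list, subdivide the simplex by (F3) for the compressed list, and return the minimum of the recursive calls on the pieces.

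At depth $j$ the remaining weight is at most $s/\kappa^j$. A path thus contains at most $\ell$ compressions. Subdivision does not change the minimum, because sublevel sets are open. The total error is at most $\ell\sigma+\tau/2=\tau$.

Step 3 is reached at depth $j$ only if $\kappa^j<2s/\tau$. There are at most $\kappa^{(d+\delta)j}$ calls at that depth, and each passes a list of length $\tilde O((s/(\kappa^j\tau))^d)$ to a constant number of children. Including the first call, the total time is $\tilde O(s^{1+\delta}+s^{2\delta}(s/\tau)^d)$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎
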